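# Analysis of Iterative Distribution Transfer under Random Orthogonal Transformations: Almost Sure Failure of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative distribution transfer learns a map between two distributions by repeatedly drawing a random orthogonal basis and matching the marginals along it. The method is known to converge when the target is a standard Gaussian. Whether it converges for a general target density has been open since its introduction, and we show that it does not. There is a compactly supported density on $\mathbb R^3$, of finite entropy, for which the iteration started from a standard Gaussian almost surely fails to converge. The proof shows that exact matching is a rare event, and that a suitable target makes the loss of all accumulated accuracy more likely. We also give a short counterexample with smooth positive densities of infinite variance, valid in every dimension $d\ge2$ and for every sequence of bases.

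## 1 Introduction

A basic task in generative modeling is to transform samples from one distribution into samples from another. In one dimension this is done by matching quantiles. Iterative distribution transfer (IDT), due to Pitié, Kokaram and Dahyot [11], extends the idea to $\mathbb R^d$. It applies a random orthogonal transformation, matches the quantiles of each coordinate, and repeats. With a Gaussian target it is a form of iterative Gaussianization [3, 8]. It is also the ancestor of sliced-Wasserstein generative models [10].

Each step fits the current marginals exactly with the smallest possible displacement, but it may disturb the marginals fitted earlier. For a standard Gaussian target this does no lasting harm. The relative entropy decreases at every step, and the iteration converges almost surely when that entropy is initially finite [11], [1, Theorem 5.2.2]. For other targets convergence is seen in experiments, but no such Lyapunov function is known. There is no spurious equilibrium either. By the Cramér–Wold theorem, only the target is fixed by almost every step.

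This paper decides the general question. Let $\mu_k$ be the law after $k$ steps. Our main result is that for a standard Gaussian $\mu_0$ and a certain compactly supported density $\nu$ on $\mathbb R^3$,

$$\limsup_{k\to\infty}W_2(\mu_k,\nu)\ge c>0\qquad\text{almost surely}.$$

The theorem is stated in Section 2.3 and proved in Appendices B–D.

We make three contributions:

- We disprove the convergence of IDT, with its original full steps and Haar-random bases, for a compactly supported target of finite entropy.
- We show that a smooth density on four boxes, bounded above and below, already admits no almost sure polynomial rate.
- We give smooth positive densities, with finite moments up to any prescribed order below two, for which no choice of bases gives convergence.

## 2 Analysis of Iterative Distribution Transfer

### 2.1 The Iteration and a Four-Box Model

Let $\mu,\nu$ be absolutely continuous probability measures on $\mathbb R^d$. For a unit vector $\theta$, let $\mu_\theta,\nu_\theta$ be the laws of $\theta\cdot x$, with distribution functions $F_\theta,G_\theta$. Put $T_\theta=G_\theta^{-1}\circ F_\theta$. A *step* with orthonormal basis $(\theta_1,\dots,\theta_d)$ pushes $\mu$ forward by

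$$x\longmapsto\sum_{i=1}^d T_{\theta_i}(\theta_i\cdot x)\,\theta_i .$$

IDT takes steps with independent Haar bases. We write $W_k=W_2(\mu_k,\nu)$ and refer to points followed through these maps as *particles*.

A step does not depend on the order or signs of the basis vectors. It preserves absolute continuity, because $\mu$ has a density with respect to the product of its marginals. Call a measure *symmetric* if it is invariant under $x\mapsto-x$. If $\mu$ and $\nu$ are symmetric, each $T_\theta$ is odd almost everywhere and the step preserves symmetry.

Our compactly supported targets live on four boxes in $\mathbb R^3$:

$$K=S\times S\times[-4,4],\qquad S=[-4,-1]\cup[1,4].$$

### 2.2 A Heavy-Tailed Example

If infinite variance is allowed, there is an algebraic obstruction to convergence.

**Proposition 2.1.** *Let $d\ge2$ and $0<\alpha<2$. Let $\mu_0$ and $\nu$ have characteristic functions $\exp(-\sum_i|\xi_i|^\alpha)$ and $\exp(-|\xi|^\alpha)$. For every sequence of bases, no subsequence of $(\mu_k)$ converges weakly to $\nu$.*

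Both laws have smooth positive densities and finite moments of all orders below $\alpha$. The proof, in Appendix A, uses that all their projections agree up to scale. Among laws with finite variance only elliptical ones have this property, so the compactly supported case needs a different mechanism.

### 2.3 Main Result

**Assumption 2.2.** The target is a probability measure $\nu=f1_K\,dx+\gamma$. Here $f$ is smooth and even, with $\frac1{2|K|}\le f\le\frac2{|K|}$ on $K$. The measure $\gamma$ is nonnegative, symmetric, absolutely continuous, supported in $K$, and of mass at most $1/10$.

Put $c_*=10^{-5}$ and $\psi(w)=\exp(-c_*\log^2w)$, with $\psi(0)=0$. We first limit the speed at which convergence could occur.

**Proposition 2.3.** *For every symmetric absolutely continuous $\mu_0$ and every $\gamma$ as in Assumption 2.2, there is an $f$ satisfying the assumption such that*

$$\sum_{k\ge1}\psi(W_k)=\infty\qquad\text{almost surely}.$$

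In particular $\sum_kW_k^p=\infty$ for every $p>0$. Taking $\gamma=0$ gives the second contribution above.

**Theorem 2.4.** *There are $p>1$, $c>0$, and a measure $\gamma$ with density in $L^p$ for which the following holds. For every symmetric absolutely continuous $\mu_0$ on $\mathbb R^3$, there is an $f$ satisfying Assumption 2.2 such that*

$$\limsup_{k\to\infty}W_2(\mu_k,\nu)\ge c\qquad\text{almost surely}.$$

All iterates after the first step are supported in the ball of radius $12$. Hence the theorem also excludes weak convergence.

### 2.4 Proof Sketch of Theorem 2.4

Let $D=\{x_1x_2>0\}$. Finitely many projections of $\nu$ do not determine $\nu(D)$. For a randomly chosen $f$ we therefore have $\mu_k(D)\ne\nu(D)$ at every finite time. Convergence then requires particles to cross between boxes infinitely often. When the error is $w$, a crossing needs a long succession of unusual bases, and we bound its probability by $\psi(w)$. This proves Proposition 2.3.

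We next design $\gamma$ to amplify errors. It consists of small concentrations of mass at infinitely many scales, of three kinds:

1. Very light *sensors* detect an error wherever it is located.
2. A *needle* converts the mass missing from a sensor into a tiny displacement of a much larger mass.
3. A sequence of $J$ *dumbbells* of increasing length enlarges that displacement.

From any iterate with error $w$, these restore an error of constant size with probability at least $\exp(-C\log^2w/J)$. For large $J$ this is much greater than $\psi(w)$. Proposition 2.3 then forces the restoration to occur infinitely often.

## 3 Discussion

The failure in Theorem 2.4 is not caused by a stationary point. The iteration cannot finish without rare sequences of bases, and other rare sequences, which undo its progress, arrive more often.

We note the limits of the result. The compactly supported example is three-dimensional. Its density is unbounded, and its smooth part is chosen by a probabilistic argument. The constants are extremely small, so the theorem does not predict a visible failure in an experiment of ordinary length. It shows that bounded support and finite entropy are not enough for a convergence theorem.

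Earlier theory treats Gaussian targets or modified dynamics. Draxler et al. [7] bound the number of Gaussianization layers needed for Gaussian data. Li and Moosmüller [9] prove convergence with decreasing steps, assuming that the iterates stay in a compact set containing no other critical point. Thurin, Boyer and Nadjahi [13] obtain rates in a Gaussian setting. For the continuous flow that averages over directions, Cozzi and Santambrogio [4] prove convergence to an isotropic Gaussian and give counterexamples with singular sources. Vauthier, Korba and Mérigot [14] study the critical points of that flow, and a recent preprint [15] constructs a smooth stable spurious one. A critical point of the averaged flow is not fixed by IDT, so these results do not decide our question.

Three classical ideas enter the proofs. They are laws whose projections agree up to scale [2], functions invisible in finitely many projections [12], and the separation of ridge functions by differentiation [6].

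The next question is whether IDT converges for every smooth positive density on a convex body, or for every log-concave target. Our argument needs gaps in the support and does not address these classes.

## References

[1] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation.* PhD thesis, Université Paris-Sud, 2013.

[2] S. Cambanis, R. Keener, G. Simons. On α-symmetric multivariate distributions. *J. Multivariate Anal.*, 1983.

[3] S. Chen, R. Gopinath. Gaussianization. *NeurIPS*, 2000.

[4] G. Cozzi, F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313.

[5] V. Bogachev. *Gaussian Measures.* AMS, 1998.

[6] P. Diaconis, M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*, 1984.

[7] F. Draxler, L. Kühmichel, A. Rousselot, J. Müller, C. Schnörr, U. Köthe. On the convergence rate of Gaussianization with random rotations. *ICML*, 2023.

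[8] V. Laparra, G. Camps-Valls, J. Malo. Iterative Gaussianization: from ICA to random rotations. *IEEE Trans. Neural Networks*, 2011.

[9] S. Li, C. Moosmüller. Measure transfer via stochastic slicing and matching. arXiv:2307.05705.

[10] A. Liutkus, U. Şimşekli, S. Majewski, A. Durmus, F.-R. Stöter. Sliced-Wasserstein flows: nonparametric generative modeling via optimal transport and diffusions. *ICML*, 2019.

[11] F. Pitié, A. Kokaram, R. Dahyot. Automated colour grading using colour distribution transfer. *Computer Vision and Image Understanding*, 2007.

[12] K. Smith, D. Solmon, S. Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. *Bull. Amer. Math. Soc.*, 1977.

[13] G. Thurin, C. Boyer, K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691.

[14] C. Vauthier, A. Korba, Q. Mérigot. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. *ICML*, 2025.

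[15] Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.

## Appendix A. Proof of Proposition 2.1

Suppose $\mu_k$ is the image of $\mu_0$ under an invertible matrix $A_k$. Its projection on $\theta$ is $\nu_\theta$ dilated by $\|A_k^\top\theta\|_\alpha$. So $T_\theta$ is multiplication by a positive number, and $\mu_{k+1}$ is again an invertible linear image of $\mu_0$.

If a subsequence converged to $\nu$, then along it $\|A_k^\top\xi\|_\alpha\to|\xi|$ for every $\xi$. The matrices would be bounded, and a limit point $A$ would satisfy $\|A^\top\xi\|_\alpha=|\xi|$. Then $\|\cdot\|_\alpha$ would obey the parallelogram law. Two coordinate vectors show that it does not, since $2\cdot2^{2/\alpha}\ne4$. ∎

## Appendix B. Supporting Lemmas for Proposition 2.3

In this appendix $c,C$ are positive absolute constants. Write $\theta=(\theta^1,\theta^2,\theta^3)$. If $|\theta^1|\ge|\theta^2|$, the interiors of the two boxes with $x_1>0$ have overlapping projections on $\theta$. Hence

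$$\theta\cdot K=[-h,-g]\cup[g,h],\qquad g=(|\theta^1|-4|\theta^2|-4|\theta^3|)_+,\quad h=4\|\theta\|_1 .$$

Otherwise the same holds with the first two indices exchanged. Let $\Pi_\theta(s)$ be the point of $\theta\cdot K$ nearest to $s$. For a basis, put $\Pi(x)=\sum_i\Pi_{\theta_i}(\theta_i\cdot x)\theta_i$.

**Lemma B.1.** *Let $\mu$ be symmetric and let $\nu$ satisfy Assumption 2.2. A step sends almost every $x$ to within $\omega=CW_2(\mu,\nu)^{2/5}$ of $\Pi(x)$.*

*Proof.* Since $T_\theta$ is odd and nondecreasing, $T_\theta(s)$ and $\Pi_\theta(s)$ lie in the same component of $\theta\cdot K$. Suppose $T_\theta(s)=\Pi_\theta(s)+2w$ with $w>0$. Then $s\le\Pi_\theta(s)$. The interval $[T_\theta(s)-w,T_\theta(s))$ has $\nu_\theta$-mass at least $cw^3$. Its preimages are at most $s$, so they move by at least $w$. Thus $cw^5\le W_2^2(\mu_\theta,\nu_\theta)\le W_2^2(\mu,\nu)$. The case $w<0$ is the same. ∎

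Let $V(H)=\exp(-\frac1{100}\log^2H)$, with $V(0)=0$. We use it only for small $H$.

**Lemma B.2.** *Let $Q$ be one of the boxes and let $H=\operatorname{dist}(x,Q)$ be sufficiently small. For a Haar basis, $H'=\operatorname{dist}(\Pi(x),Q)$ satisfies*

$$H'\le2H,\qquad \mathbb E\,V(H')\le(1-cH^2)V(H).$$

*Proof.* Assume $H>0$. Let $z\in Q$ be nearest to $x$, and put

$$\Delta(\theta)=(\Pi_\theta(\theta\cdot x)-\theta\cdot z)^2-(\theta\cdot x-\theta\cdot z)^2 .$$

Then $H'^2\le H^2+\sum_i\Delta(\theta_i)$. Call $\theta$ *wrong* if $g>0$ and $\theta\cdot x$, $\theta\cdot z$ have opposite signs. If $\theta$ is not wrong, $\Pi_\theta$ acts as projection onto an interval containing $\theta\cdot z$, so

$$\Delta(\theta)\le-(\Pi_\theta(\theta\cdot x)-\theta\cdot x)^2. \tag{1}$$

If $\theta$ is wrong, the coordinate moves by at most $g\le|\theta\cdot(x-z)|$. This gives $H'\le2H$.

The point $x$ violates some face of $Q$ by at least $H/\sqrt3$. If $\theta$ is within $H/100$ of the normal to that face, the coordinate moves by at least $H/3$. So for uniform $\theta$, (1) gives

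$$\mathbb E\,\Delta^-\ge cH^4. \tag{2}$$

Now consider the directions with $g>0$ near the first coordinate axis. Those near the second are treated identically. By symmetry assume $Q\subset\{x_1\ge1\}$. These directions are proportional to $(1,(1-\lambda)\tau)$, with $\tau\in\mathbb R^2$, $\|\tau\|_1=1/4$ and $0<\lambda\le1$. The uniform measure is comparable to $(1-\lambda)\,d\lambda\,d\tau$. Put

$$b=b(\tau)=-x_1-\tau\cdot(x_2,x_3).$$

Then $b\le2H$. Up to a common factor between $1$ and $1.04$, we have $g=\lambda$ and $\theta\cdot x=\lambda x_1-(1-\lambda)b$.

The direction is wrong only if $0<\lambda<2b$, and then $\Delta\le CHb$. The contribution to $\mathbb E\Delta^+$ is therefore at most $C\int Hb_+^2\,d\tau$.

If $b>0$, then $x_1\le1+H$. For $b/(12H)\le\lambda\le b/(6H)$ the direction is not wrong, and

$$\lambda-\lambda x_1+(1-\lambda)b\ge b-3\lambda H\ge b/2 .$$

By (1), $\mathbb E\Delta^-\ge c\int b_+^3H^{-1}d\tau$. Considering $b\ge H^{5/3}$ and $b<H^{5/3}$ separately shows that $Hb_+^2\le H^{1/3}(b_+^3/H+H^4)$. With (2), this yields

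$$\mathbb E\,\Delta^+\le CH^{1/3}\,\mathbb E\,\Delta^-. \tag{3}$$

Put $Z^\pm=\sum_i\Delta^\pm(\theta_i)/H^2$, so that $Z^-\le1$ and $Z^+\le3$. For small $H$ we have $V(\lambda H)\le\lambda^2V(H)$ when $\lambda\le1$. Also, the derivative of $u\mapsto V(\sqrt u)$ on $[0,4H^2]$ is at most $H^{-2-1/6}V(H)$. Hence

$$V(H')\le V(H)\,(1-Z^-+H^{-1/6}Z^+).$$

Take expectations and apply (2) and (3). ∎

**Lemma B.3.** *Let $\mu_0$ be symmetric and let $\nu$ satisfy Assumption 2.2. Almost surely, if all $W_k>0$ and $\sum_k\psi(W_k)<\infty$, then $\mu_k(D)=\nu(D)$ for all large $k$.*

*Proof.* We label each particle with a box and cover the particles by finitely many balls carrying the same labels. A ball of radius $r$, whose center is at distance $H$ from its box, has cost $V(H)+V(r^{1/4})$. Let $\Phi_k$ be the total cost at time $k$.

We claim that if $\Phi_k$ is below a small constant $\phi_0$ and $W_k$ is small, the cover can be updated so that

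$$\mathbb E[\Phi_{k+1}\mid\text{past}]\le\Phi_k+\psi(W_k). \tag{4}$$

Let $\omega$ be as in Lemma B.1. While some ball has $r\ge(4H)^4$ and $r>\omega$, replace it by at most $125$ balls of radius $r/2$ centered inside it. This does not raise the cost, because $V(\lambda u)=o(V(u))$ as $u\to0$ for fixed $\lambda<1$.

Next replace all balls with $H<\omega^{1/8}$ by at most $C\omega^{-3}$ balls of radius $\omega$, centered within $2\omega^{1/8}$ of their boxes. Call these *near*. Every other ball has $\omega\le H^8$ and $r\le256H^4$.

Now draw the basis. If no plane $\theta_i^\perp$ meets a ball, then $\Pi$ is $1$-Lipschitz on it. In that case apply $\Pi$ to the center and increase the radius to $r+\omega$. Otherwise the planes cut the ball into at most eight pieces. This has probability at most $Cr$, because the center has norm at least $1$. For each piece, use a ball of radius $2r+\omega$ centered at the image under $\Pi$ of one of its points. By Lemma B.1 the new balls cover the particles.

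The near balls produce total cost at most $C\omega^{-3}V(5\omega^{1/8})\le\psi(W_k)$.

For any other ball, $V(5H)\le H^{-1/10}V(H)$. So both the increase in radius and the possibility of a cut add at most $CH^3V(H)$ to its expected cost. Lemma B.2 subtracts $cH^2V(H)$. This proves (4).

Fix $k_0$ and a small $\xi>0$. Almost surely some step after $k_0$ uses a basis within $\zeta$ of the standard basis. Let $k_1$ be the time just after the first such step. All particles are then within $C\zeta$ of $K$. Label each with its nearest box and cover them by $C\zeta^{-3}$ balls of radius $\zeta$. For $\zeta$ small, $\Phi_{k_1}\le\xi$.

Stop when $\Phi_k\ge\phi_0$ or $\sum_{j=k_1}^k\psi(W_j)>\xi$. By (4), the stopped process $\Phi_k+\xi-\sum_{k_1\le j<k}\psi(W_j)$ is a nonnegative supermartingale. So we stop for the first reason with probability at most $2\xi/\phi_0$.

If we never stop, every particle stays within $1/2$ of its box, and $\mu_k(D)$ is constant for $k\ge k_1$. Since then $W_k\to0$, the constant is $\nu(D)$. Let $k_0\to\infty$ and then $\xi\to0$. ∎

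**Lemma B.4.** *For fixed $\mu_0$ and $\gamma$, there is an $f$ satisfying Assumption 2.2 such that, almost surely, $\mu_k(D)\ne\nu(D)$ for every $k\ge1$.*

*Proof.* Fix $n\ge2$ pairwise nonparallel directions, and let $U$ be the interior of $K$. We first show that $1_D$ is not a limit in $C^\infty(U)$ of sums $\sum_\theta f_{\theta,j}(\theta\cdot x)$ over these directions.

Suppose it is. Fix $\theta$. For each other direction $\theta'$, differentiate along a vector orthogonal to $\theta'$ but not to $\theta$. This shows that $f_{\theta,j}^{(n-1)}\to0$ locally uniformly on $\theta\cdot U$. So on each interval in $\theta\cdot U$, the function $f_{\theta,j}$ is a polynomial of degree at most $n-2$ plus a term tending to zero locally uniformly.

If $|\theta^1|\ge|\theta^2|$, one polynomial serves both boxes with a given sign of $x_1$. Otherwise one serves both boxes with a given sign of $x_2$. Summing over $\theta$ gives polynomials $P_j^{\pm\pm}$ of bounded degree, one for each box, with

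$$P_j^{++}+P_j^{--}-P_j^{+-}-P_j^{-+}=0 .$$

Each converges on its box, and hence everywhere, to the value of $1_D$ on that box. This gives $2=0$, a contradiction.

By the Hahn–Banach theorem, some distribution with compact support in $U$ annihilates all these ridge functions and takes the value $1$ on $1_D$. Symmetrize it. Then convolve it with an even bump of integral one and small support, whose Fourier transform is $O(e^{-|\xi|^{1/2}})$. We obtain an even $\varphi\in C_c^\infty(U)$ with $\int_D\varphi=1$ whose projections on the $n$ directions vanish.

Let $Z(x)=\sum_{j\in\mathbb Z^3/\pm}e^{-|j|^{1/3}}\xi_j\cos(\pi j\cdot x/5)$, with independent standard normal $\xi_j$. Put

$$f=\frac{1-\gamma(K)}{|K|}+Z-\frac1{|K|}\int_KZ .$$

The event $\sup|Z|\le1/(10|K|)$ has positive probability, and on it $f$ satisfies Assumption 2.2.

Fix the first $k$ bases and take $\varphi$ for their directions. Its Fourier decay places $\varphi$ in the Cameron–Martin space of $Z$. Hence $Z=Z'+\xi\varphi$, where $\xi$ is a nondegenerate normal variable independent of $Z'$ (see [5]).

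Given $Z'$, all admissible values of $\xi$ give the same target projections in these bases, and so the same $\mu_k$. But $\nu(D)$ equals $\xi$ plus a constant. So $\mu_k(D)=\nu(D)$ for at most one value of $\xi$. Fubini's theorem and a union over $k$ show that almost every admissible $f$ works. ∎

*Proof of Proposition 2.3.* Take $f$ from Lemma B.4. Almost surely $\mu_k(D)\neq\nu(D)$, and hence $W_k>0$, for all $k\ge1$. Lemma B.3 then excludes $\sum_k\psi(W_k)<\infty$. ∎

## Appendix C. Construction of the Target

Set $N=100^8$ and choose $P_0$ with $2^{P_0}\ge1000N$. Put $P=2P_0$ and $\kappa=2^{-P_0-1}$. Fix an integer $J\ge400N^2/c_*$.

**Sites.** For each residue class modulo $P$, choose the following points, called *sites*, in the two boxes with $x_1>0$:

- one site of level $0$ in each of the two boxes;
- twenty sites of each level $1,\dots,J$.

Give each site $z$ a unit *axis* $e$, and call $z+\mathbb Re$ its axis line. A *ray* is a segment joining a level-$0$ site to a vertex of its box.

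Choose the sites and axes independently and uniformly, and add their reflections through the origin. Almost surely the following hold, and we fix such a choice.

- **(G1)** The line of a ray contains no other site and is not parallel to the axis of its site. It meets the lines of other rays only at common endpoints.
- **(G2)** No axis is parallel or orthogonal to a difference of two sites. For $z'\ne\pm z$, the plane through $z'$ and the axis line of $z$ contains no third site. Its normal is neither parallel nor orthogonal to the axis of $z'$.

From now on, constants may depend on this finite configuration, but not on $f$. Call $\theta$ *clear* for $z$ if $|\theta\cdot(z'-z)|$ is at least a fixed positive constant for every other site $z'$. Only finitely many such constants will be used. We also have:

- **(G3)** Up to reflection, every $\theta$ is clear for all but four sites, and $|\theta\cdot e|\ge c$ for all but two axes.

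Indeed, three formally independent vectors of the form $z$ or $z\pm z'$ are almost surely linearly independent. So those orthogonal to a given $\theta$ are formal combinations of two of them, and involve at most four sites. Any three axes are also independent. Compactness of the sphere supplies the margins.

**Generations.** For a large integer $q$, put $L=2^q$ and $\eta=\eta_q=e^{-L}$. Define

$$\delta=\eta^{100},\quad m=\delta^{100},\quad a=m^{100},\quad y=a^{100},\quad t=y^{100},\quad s=t^{100},\quad R_0=s^{100},\quad \rho=R_0^{100}=\eta^N .$$

Put $M=\eta^\kappa$ and $r=\eta^{1/4}$. Let $R_0,\dots,R_J$ be the geometric progression ending at $R_J=\eta^{1/3}$.

Generation $q$ uses the sites of residue $q$ modulo $P$. It consists of the following measures and their reflections, each convolved with the uniform law on the ball of radius $\rho$.

- A *needle* at each level-$0$ site. This is mass $M$ spread uniformly on a segment of length $t$, centered at the site and parallel to its axis.
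- A *dumbbell* at each level-$j$ site $z$. This is mass $M$ at each of $z$ and $z+R_je$.
- *Sensors* along each ray. These are points of mass $m$ at spacing $\delta$, with the outermost ones between $\delta$ and $2\delta$ from the ends.

Needles and dumbbells are called *gadgets*. Let $\gamma$ be the sum of all generations from a sufficiently large index onward. Generation $q$ has mass $O(M)$ and $L^p$ norm $O(M\rho^{-3(1-1/p)})$. So $\gamma$ is as in Assumption 2.2, and its density is in $L^p$ for $p$ close to $1$.

All asymptotic notation below refers to $q\to\infty$.

**Lemma C.1.**

(a) *In any slab of width $O(r)$, the mass of $\nu$ not belonging to gadgets of generations $q'$ with $|q'-q|<P$ is $O(M^2)$.*

(b) *Within distance $m$ of the line of a ray of generation $q$, the mass of $\nu$ other than that ray's generation-$q$ sensors and needle is $o(m)$.*

(c) *For all $w>0$, the mass of $\nu$ within distance $w$ of $\partial K$ is $O(w)$.*

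*Proof.* The function $f$ and the generations up to $q-P_0$ have total density at most $\eta^{-1/100}$. They contribute $O(r\eta^{-1/100})$ in (a) and $O(m^2\eta^{-1/100})$ in (b). The generations from $q+P$ onward have total mass $O(m^2)$. The sensors of generations after $q-P_0$ have total mass at most $\eta_{q-P_0}=M^2$. This proves (a).

In (b), the sensors of generations after $q$ have mass $O(m^2/\delta^2)=o(m)$. By (G1), the remaining sensors on other rays are at distance at least $c\delta$ from the line. The remaining gadgets are at distance at least $c$.

For (c), gadgets stay away from $\partial K$. The sensors of a generation have total mass at most its $\delta$ and lie at least $c\delta$ from $\partial K$. ∎

**Crowds.** A *state* is a symmetric absolutely continuous measure produced by a step. It is supported in the ball of radius $12$, and its marginals in its *last basis* equal those of $\nu$. Changing a direction by $\zeta$ changes the quantile functions of both projections by at most $12\zeta$. Hence, for $\theta_i$ in the last basis,

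$$|T_\theta(\theta\cdot x)-\theta\cdot x|\le24|\theta-\theta_i|\qquad\text{for almost every }x. \tag{5}$$

The *crowd* of a generation-$q$ gadget at $z$ is the restriction of the state to $B(z,2r)$. The gadget has a *$(Y,\sigma)$-spill* if crowd mass at least $\sigma$ lies at distance at least $Y$ from its axis line.

Suppose $W_2(\mu,\nu)\le\sqrt\eta$. An optimal coupling moves only mass $O(\sqrt\eta)$ farther than $r/4$. The same is true of a step, whose mean squared displacement is at most $W_2^2(\mu,\nu)$. Lemma C.1(a) then gives the following facts, up to errors $O(M^2)$ in mass or rank.

- **(M1)** A crowd has the mass of its gadget, and it consists of the same particles after the next step.
- **(M2)** If $\theta$ is clear for $z$, then $T_\theta$ matches the crowd to the gadget in increasing order of their projections.
- **(M3)** The same holds for two gadgets jointly if their sites project within $r$ of each other and all other sites project at least a fixed distance away.

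For (M2) and (M3), consider the window of radius $10r$ about $\theta\cdot z$. There $F_\theta$ and $G_\theta$ equal the distribution functions of the crowds and of the gadgets, respectively, up to a common additive constant and an error $O(M^2)$.

## Appendix D. Supporting Lemmas for Theorem 2.4

Throughout, $q$ is large and all gadgets and sensors belong to generation $q$. The aim is to reach an error of at least $\sqrt\eta$, and we stop as soon as that happens. So in Lemmas D.1–D.3 we may assume that every state from which a step is taken has error at most $\sqrt\eta$.

We use two elementary facts:

- For uniform $\theta\in\mathbb S^2$, we have $\mathbb P(|\theta\cdot x|\le w)\le w/|x|$.
- For independent uniform $\theta,\theta'$, the pair $(\theta,\theta\times\theta'/|\theta\times\theta'|)$ is distributed as two vectors of a Haar basis.

An orthonormal pair determines a step.

**Lemma D.1 (a sensor loses mass).** *Let $\mu$ be a state with $W_2(\mu,\nu)\ge\eta$. There is a ray, with site $p$, line $\ell$ and total sensor mass $\Sigma$, such that with probability at least $a^4$ the next state $\mu'$ satisfies*

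$$\mu'\{x:\operatorname{dist}(x,\ell)\le\sqrt t,\ |x-p|\ge y\}\le\Sigma-m/13. \tag{6}$$

*Proof.* **Choosing the sensor.** For measures in a fixed ball of $\mathbb R^d$, Bonnotte [1, Theorem 5.1.5] proves

$$W_2^2(\mu,\nu)\le C\big(\mathbb E_\theta W_2^2(\mu_\theta,\nu_\theta)\big)^{1/(2d+2)} .$$

So in some direction $\theta_0$ the two quantile functions differ by at least $\lambda=c\eta^8$ on a set of ranks of measure at least $c\lambda^2$. By Lemma C.1(c), one such rank corresponds to a point of $K$ at distance at least $c\lambda^2$ from $\partial K$. By symmetry we may take this point in a box with $x_1>0$.

Both quantile functions are monotone. So there is an interval of length $c\lambda^2$, inside the projection of that box, such that they differ by at least $\lambda/2$ whenever the target quantile lies in the interval. The rays of a box project onto its whole projection. Hence some sensor $A$ projects into the middle third of the interval. We take its ray, with unit direction $u$.

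Define

$$E(\theta)=\{x:|T_\theta(\theta\cdot x)-\theta\cdot A|\le y\},\qquad\text{so that }\mu(E(\theta))\ge m .$$

Let $\theta_1,\theta_2,\theta_3$ be the last basis, and let $|\theta_i'-\theta_i|\le\delta$ for $i=0,\dots,3$. By (5), particles in $\bigcap_{i\ge1}E(\theta_i')$ lie within $C\delta$ of $A$. Particles in $E(\theta_0')$ lie at least $\lambda/3$ from $A$. Hence

$$\mu(E(\theta_0')\setminus E(\theta_i'))\ge m/3\qquad\text{for some }i\ge1. \tag{7}$$

**Choosing the basis.** Draw the $\theta_i'$ independently and uniformly from these caps, excluding directions within $\delta/4$ of $\pm u$. Given $\theta_i'$, draw $n_i\perp\theta_i'$ uniformly subject to $n_i\cdot u\in[a,2a]$. The allowed arcs have length at least $a$. For $i\ge1$ let $\alpha_i$ be the normalized cross product of $n_0$ and $n_i$. In the chain

$$\theta_0',\ n_0,\ \alpha_i,\ n_i,\ \theta_i',$$

consecutive vectors are orthogonal. Each consecutive pair contains $n_0$ or $n_i$, and has density at most $C\delta^{-4}a^{-2}\le a^{-3}$ relative to Haar measure. By (7), some consecutive pair $(\alpha,\alpha')$ satisfies

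$$\mu(E(\alpha)\setminus E(\alpha'))\ge m/12. \tag{8}$$

Each $n_i$ has density at most $C\delta^{-2}$ relative to the uniform law on the band $\{n\cdot u\in[a,2a]\}$. So a point at distance at least $m$ from $\ell$ lies in the slab $|n_i\cdot(x-p)|\le100a$ with probability $O(a/(\delta^2m))$. Apply Markov's inequality and Lemma C.1(b). With probability $1-o(1)$, each of these slabs has $\nu$-mass $o(m)$ apart from the needle and the ray's sensors.

Similarly, with probability $1-o(1)$ every vector $\alpha$ in the chains satisfies

$$\mu(E(\alpha))=\nu\{|\alpha\cdot(x-A)|\le y\}=m+o(m).$$

This holds because the expected contribution from outside $B(A,m)$ is at most $a^{-3}y/m$.

There are at most twelve consecutive pairs. So a set of pairs of Haar measure at least $ca^3\ge a^4$ has all these properties.

**The next state.** Take such a pair, and let $n$ be its member with $n\cdot u\in[a,2a]$. By (8),

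$$\mu'(B(A,y))\le\mu(E(\alpha)\cap E(\alpha'))\le\tfrac{11}{12}m+o(m).$$

The set in (6) lies in the slab for $n$, and its $n$-projection misses that of the needle. Since $\mu'_n=\nu_n$, the part of this set projecting outside the projection of the sensor $A$ has mass at most $\Sigma-m+o(m)$. The remaining part lies within $C\sqrt t/a<y$ of $A$. Adding the two bounds proves (6). ∎

**Lemma D.2 (the needle spills).** *Let $\mu$ be a state satisfying (6). Either the needle at $p$ has an $(R_0,M/100)$-spill, or it has one after the next step with probability at least $s^4$.*

*Proof.* Suppose neither holds. Let $e$ be the needle's axis, and orient $u$ from $p$ along the ray. By (G1), there is a fixed arc of unit vectors $n\perp u$ that are clear for $p$ and have $|n\cdot e|\ge c$. Draw $n$ uniformly from this arc and $\tau$ uniformly from $[t/\delta^2,2t/\delta^2]$. Let $\theta^\pm$ be the normalization of $n\pm\tau u$.

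Some vector of the last basis has inner product at least $1/2$ in absolute value with $e$. Draw $\theta'$ uniformly within distance $s$ of that vector. Let $\alpha^\pm$ be the normalized cross product of $\theta'$ and $\theta^\pm$.

The four pairs $(\theta',\alpha^\pm)$ and $(\theta^\pm,\alpha^\pm)$ have Haar densities at most $s^{-3}$. So with probability $1-o(1)$, none of their four steps gives a spill, and $|\alpha^\pm\cdot e|\ge s^4$.

By Markov's inequality and Lemma C.1(b), the slab $\mathcal S=\{|n\cdot(x-p)|\le100\tau\}$ also has the following two properties with probability $1-o(1)$:

- Its $\nu$-mass apart from the needle and the ray's sensors is $o(m)$.
- Its $\mu$-mass at distance more than $\sqrt t$ from $\ell$ is $o(m)$.

Fix a choice with all these properties.

**Particles that hardly move.** Call a particle $X$ of the crowd *good* if both of the following hold:

- It lies within $R_0$ of the axis line, both now and after each of the four alternative steps.
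- $T_{\theta^+}$ sends it into the projection of the needle.

By (M1) and (M2), good particles have mass at least $M/2$.

Let $X'$ and $X''$ be the images of a good $X$ under the steps $(\theta',\alpha^\pm)$ and $(\theta^\pm,\alpha^\pm)$. By (5), $|\theta'\cdot(X'-X)|\le24s$. Both points are near the axis line, so $|X'-X|=O(s)$. Also $\alpha^\pm\cdot X'=\alpha^\pm\cdot X''$, so $|X''-X'|=O(R_0/s^4)$. Therefore

$$|T_{\theta^\pm}(\theta^\pm\cdot X)-\theta^\pm\cdot X|=O(s),\qquad |X-p|\le t. \tag{9}$$

The second bound follows from the first and the second condition in the definition of good.

In the directions $\theta^\pm$, the needle has projected density $O(M/t)$. The ray's sensors project at least $t/(2\delta)$ from $\theta^\pm\cdot p$. So (9) implies

$$F_{\theta^\pm}(\theta^\pm\cdot X)=G_{\theta^\pm}(\theta^\pm\cdot X)+o(m). \tag{10}$$

**Comparing two wedges.** Put $\mathcal W^\pm=\{x:|n\cdot(x-X)|\le\pm\tau\,u\cdot(x-X)\}$. Within the ball of radius $12$, both wedges lie in $\mathcal S$. Subtracting the two identities (10) gives

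$$\mu(\mathcal W^+)-\mu(\mathcal W^-)=\nu(\mathcal W^+)-\nu(\mathcal W^-)+o(m).$$

All the ray's sensors lie in $\mathcal W^+$, and the needle has mass $O(M\tau)$ in $\mathcal W^-$. Hence every good $X$ satisfies

$$\mu(\mathcal W^+)\ge\Sigma-o(m). \tag{11}$$

The values $b$ with $\mu\{|n\cdot x-b|\le4\tau y\}>m^2$ can be covered by $m^{-2}$ intervals of length $16\tau y$. By (9), good particles whose $n$-coordinate is such a value are sent by $T_{\theta^+}$ into a set of length $O(\tau y/m^2)$ within the needle's projection. Their mass is $O(M\tau y/(tm^2))+o(m)=o(M)$.

We may therefore choose a good $X$ with $\mu(\mathcal W^+\cap B(p,y))\le m^2$. Now (6) and the second property of $\mathcal S$ give $\mu(\mathcal W^+)\le\Sigma-m/13+o(m)$. This contradicts (11). ∎

**Lemma D.3 (the spill grows).** *For every constant $c_1>0$ there is $c_2>0$ with the following property. Suppose a state has a $(c_1R_{j-1},c_1M)$-spill at a gadget of level $j-1$, where $1\le j\le J$. With probability at least*

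$$\exp\big(-27(NL/J)^2-O(L)\big),$$

*a dumbbell of level $j$ has a $(c_2R_j,c_2M)$-spill within $O(L)$ steps.*

*Proof.* Write $R=R_j$, $\sigma=c_1M$ and $b=\sigma/1000$. We say a particle is *at* a point if it is within $O(\rho)$ of it. Let $z$ be the site of the given gadget.

By (G3), at least two of the twenty level-$j$ dumbbells have the following property: each vector of the last basis is clear for the dumbbell, and its inner product with the axis is bounded away from zero.

The planes through these two sites and the axis line of $z$ meet at a fixed nonzero angle. So for one of the planes, with suitably oriented normal $n$, crowd mass at least $\sigma/4$ satisfies

$$n\cdot(x-z)\ge Y:=cR_{j-1}.$$

Let the corresponding dumbbell have ends $B_0$ and $B_1=B_0+Re$.

The marginals in the last basis are exact. So apart from mass $O(M^2)$, each coordinate of a particle in this dumbbell's crowd is that of $B_0$ or that of $B_1$. A particle using both ends is at distance at least $cR$ from the axis line. If such particles have mass at least $b$, we are done. Otherwise each end holds mass at least $M-b-O(M^2)$.

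**First step: transfer.** Rotate $n$ about the axis of $z$, through an angle $O(Y)$, to obtain $\theta_1$ with $\theta_1\cdot(B_0-z)=Y/2$. By (G2), we can complete it to a basis whose other two vectors are clear for $B_0$ and have inner products with $e$ bounded away from zero. Require the next basis to be within $\rho$ of this one. This has probability $e^{-O(L)}$.

In direction $\theta_1$, the whole target gadget at $z$ lies below $B_0$, while mass $\sigma/4$ of its crowd lies above $B_0$. By (M3), at least $\sigma/4-3b$ of the mass at $B_0$ receives a lower coordinate. This coordinate is that of $z$ or that of $B_1$. By (M2), the other two coordinates of the particles at either end are unchanged, apart from mass at most $5b$.

Suppose a particle's first coordinate changes by at least $cR$ while its other two do not. By (G2) it ends at least $cR$ from the axis line. If such particles have mass at least $b$, we are done.

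Otherwise put $v=-(Y/2)\theta_1$. All but $10b$ of the crowd is now at $B_0$, $B_1$ or $B_0+v$. The mass at $B_1$ is within $10b$ of $M$, and the mass at $B_0+v$ is at least $\sigma/5$.

**Second step: reversal of order.** By (G2), there is a fixed orthonormal frame $(e,e',e'')$ that is clear for $B_0$ and has $e'\cdot v\ge cY$. Let $O(\beta)$ be the basis

$$(e\cos\beta-e'\sin\beta,\quad e'\cos\beta+e\sin\beta,\quad e'').$$

Bases near $O(\beta)$ remain clear for $\beta$ up to a small constant $\beta_*$. Put $\beta_0=e'\cdot v/(4R)$. Require the next basis to be within $\beta_0/100$ of $O(\beta_0)$.

In the first coordinate, $B_0$ and $B_0+v$ both lie below $B_1$. In the second coordinate the order is $B_0<B_1<B_0+v$. By (M2), mass at least $\sigma/6$ receives the first coordinate of $B_0$ and the second coordinate of $B_1$.

**Remaining steps: slow rotation.** Put $\beta_{i+1}=\frac98\beta_i$. Require the successive bases to be within $\beta_i/100$ of $O(\beta_i)$, for as long as $\beta_i\le\beta_*$.

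After the step with angle $\beta_i$, all but $O(M^2)$ of the crowd lies within $2R$ of $B_0$ and takes each of its coordinates from one of the ends. In each of the first two coordinates the crowd thus forms two classes. Each class has mass $M+O(M^2)$, and they are separated by at least $0.9\beta_iR$.

The next basis differs from the current one by at most $\beta_i/6$. This changes coordinates relative to $B_0$ by at most $\beta_iR/3$, so the two classes keep their order. By (M2), all but $O(M^2)$ of the mass keeps its assignments to ends in the first two coordinates.

The total loss over these steps is $O(LM^2)=o(M)$. At the end, mass at least $\sigma/7$ lies at distance at least $c\beta_*R$ from the axis line.

Finally, $\log(1/\beta_0)\le NL/J+O(1)$. So there are at most $9NL/J+O(1)$ steps after the first. Each requirement on them has probability at least $c\beta_0^3$. Multiplying the probabilities gives the stated bound. ∎

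**Lemma D.4.** *There are $c_0,C>0$ with the following property. From any state with error $w\in(0,c_0)$, the error reaches $c_0$ within $C\log(1/w)$ steps with probability at least $\psi(w)^{1/2}$.*

*Proof.* Suppose the error is at least $\eta=\eta_q$. Apply Lemma D.1, then Lemma D.2, then Lemma D.3 at each of the $J$ levels. With probability at least $\exp(-28N^2L^2/J)$, within $O(L)$ steps we obtain either error $\sqrt\eta$ or a $(cR_J,cM)$-spill.

By Lemma C.1(a), such a spill forces $W_2^2\ge cMR_J^2\ge\eta$. So in either case the error reaches $\sqrt{\eta_q}=\eta_{q-1}$.

This holds for all $q$ above some $q_0$. Put $c_0=\eta_{q_0}$, and choose $q$ with $\eta_q\le w<\eta_{q-1}$. Then $2^q\le2\log(1/w)$. Apply the preceding conclusion for $q,q-1,\dots,q_0+1$. The total time is $O(2^q)$. The probability is at least

$$\exp(-150N^2\log^2w/J)\ge\psi(w)^{1/2}. \qquad∎$$

*Proof of Theorem 2.4.* Take $\gamma$ from Appendix C and $f$ from Proposition 2.3. Fix $k_0\ge1$, and let $\tau$ be the first $k\ge k_0$ with $W_k\ge c_0$. Put $n_k=C\log(1/W_k)$. On every trajectory,

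$$\sum_{k\ge k_0}\frac{1\{k<\tau\le k+n_k\}}{n_k^2}\le\sum_{j\ge1}\frac1{j^2}<2 .$$

Take expectations, condition the $k$-th term on the first $k$ bases, and apply Lemma D.4. This gives

$$\mathbb E\sum_{k_0\le k<\tau}\frac{\psi(W_k)^{1/2}}{n_k^2}<2 .$$

For $w<c_0$ we have $\psi(w)^{1/2}/\log^2w\ge c\,\psi(w)$. So $\sum_k\psi(W_k)<\infty$ almost surely on the event $\{\tau=\infty\}$. By Proposition 2.3, that event has probability zero.

Since $k_0$ was arbitrary, $W_k\ge c_0$ infinitely often, almost surely. ∎
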